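# Limits of the Primal-Dual Schema for Semimetric Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal-dual schema certifies a labeling by complementary slackness conditions that are relaxed by some factor at every vertex and edge. For a semimetric with aspect ratio $\rho=d_{max}/d_{min}$, the factor $2\rho$ is known to be attainable. Here the best attainable factor is studied, regardless of running time and for a fixed number of labels. It is shown to be determined, up to a polynomial, by the integrality gap together with one bottleneck-path parameter of the semimetric. For semimetrics with two nonzero values it is $\Theta(1)$, $\Theta(\sqrt\rho)$ or $\Theta(\rho)$, and the three cases are characterized. In the middle case, which occurs with six labels, the integrality gap is bounded. Finally, a bounded integrality gap is shown to imply a factor $O(\rho^{2/3})$ for every semimetric.

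## 1 Introduction

An instance of the labeling problem [1] consists of a graph $G=(V,E)$ with weights $w_{pq}\ge0$, a set $L$ of $k\ge 2$ labels, and label costs $c_{p,a}\ge 0$. One looks for a labeling $x:V\to L$ that minimizes
$$\sum_p c_{p,x_p}+\sum_{(p,q)\in E}w_{pq}\,d(x_p,x_q).$$
The distance $d$ is a semimetric: it is symmetric, nonnegative, and zero exactly on the diagonal. We scale it so that its smallest positive value is 1, and we write $\rho$ for its largest value.

The linear programming relaxation [2] of this problem has been used in two ways. Rounding algorithms [1, 2] compare total costs, and the best factor that such a comparison can give is the integrality gap $\gamma(d)$. The primal-dual schema of Komodakis and Tziritas [3] compares costs term by term. It seeks a labeling and a dual solution that satisfy complementary slackness up to a factor $f$ at each vertex and edge. Their algorithms, which include $\alpha$-expansion [4], reach $f=2\rho$. They observe that this is essentially the integrality gap in the case of the Potts model.

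This suggests a question about the schema itself. Let $\sigma(d)$ be the best factor for which the relaxed conditions can be satisfied on every instance, so that $\gamma\le\sigma\le2\rho$. *Where in this range does $\sigma$ lie, and what decides it?* To our knowledge, no other bounds on $\sigma$ were known for general semimetrics.

The answer involves a number $\lambda(d)\in[1,\rho]$, the *reversal strength*, which is computed by a bottleneck-path search over pairs of labels. The results are as follows.

- **A characterization** (Theorems 3.2 and 6.2). For every semimetric,
$$\max\Big(\gamma,\ \tfrac1k\sqrt{\lambda/3}\Big)\ \le\ \sigma\ \le\ (2\gamma\lambda)^{e_k},$$
where $e_k$ depends only on $k$. For fixed $k$, strong reversals are thus the only obstacle that can make $\sigma$ unbounded while $\gamma$ stays bounded.
- **A trichotomy** (Theorem 7.1). Let $d$ equal 1 on the edges of a fixed graph $H$ and $\rho$ on its non-edges. Then $\sigma$ is $\Theta(1)$, $\Theta(\sqrt\rho)$ or $\Theta(\rho)$, according to explicit conditions on $H$. A model with five disparities and an occlusion label has $\gamma\le36$ and $\sigma\ge\sqrt\rho/3$.
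- **A sublinear factor** (Theorem 5.3). For every semimetric, $\sigma\le48k^4\gamma^{4/3}\rho^{2/3}$.

The lower bounds apply to any algorithm that ends with the relaxed conditions. The upper bounds are existence statements: the certified labeling minimizes an explicit surrogate energy, and no running time is claimed.

Two lines of earlier work are close to ours. First, a labeling that satisfies the relaxed conditions is optimal for a perturbed instance, so it is a *certified* solution in the sense of Makarychev and Makarychev [5]. Proving such statements by rounding around a given solution goes back to [6]. Lang, Sontag and Vijayaraghavan [7] give a certificate of this kind for expansion minima of Potts energies. For vertex cover it is known that the perturbation factor needed for LP exactness can far exceed the integrality gap [8].

Second, minimum cost homomorphism to a reflexive graph $H$ has a constant-factor approximation exactly when $H$ is an interval graph, unless P = NP [9, 10]. The interval graphs are those without an *invertible pair* [11]. Our bounds on $\gamma$ for two-valued distances are soft-constraint versions of these results. A reversal is a weighted, one-directional version of an invertible pair.

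## 2 The primal-dual schema and its best factor

### 2.1 Relaxed complementary slackness conditions

A feasible solution $z$ of the relaxation gives each vertex a distribution $z_p$ on $L$. It gives each edge a distribution $z_{pq}$ on $L\times L$ with marginals $z_p$ and $z_q$. Its cost is the sum of the expected label and separation costs. The integrality gap $\gamma$ is the least number such that, on every instance with distance $d$, the integral optimum is at most $\gamma$ times the fractional one.

The dual program maximizes $\sum_py_p$ subject to
$$y_p\le c_{p,a}+\sum_{q\sim p}y_{pq,a},\qquad y_{pq,a}+y_{qp,b}\le w_{pq}d(a,b).$$
For $f_1,f_2\ge1$, an *$(f_1,f_2)$-pair* is a labeling $x$ and a feasible dual solution $y$ such that, at all vertices and edges,
$$y_p\ge c_{p,x_p}/f_1+\sum_{q\sim p}y_{pq,x_p},\qquad y_{pq,x_p}+y_{qp,x_q}\ge w_{pq}d(x_p,x_q)/f_2.$$
These are conditions (11)–(13) of [3]. We define $\sigma$ as the infimum of all $f$ such that every instance has an $(f,f)$-pair. Weak duality gives $\gamma\le\sigma$, and [3, Theorem 3.2] gives $\sigma\le2\rho$.

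### 2.2 A primal view of the conditions and some terminology

Fix a labeling $x$ and a feasible $z$. The label $x_p$ and the pair $(x_p,x_q)$ are called *active*. The masses that $z$ moves away from them are
$$m_p=1-z_p(x_p),\qquad m_{pq}=1-z_{pq}(x_p,x_q)\ \ge\ \max(m_p,m_q).$$
The costs that $z$ pays on inactive labels and pairs are
$$\mathrm{new}_p=\sum_{a\ne x_p}c_{p,a}z_p(a),\qquad \mathrm{new}_{pq}=\sum_{(a,b)\ne(x_p,x_q)}d(a,b)z_{pq}(a,b).$$
We also use the totals
$$\mathrm{OLD}_1=\sum_pc_{p,x_p}m_p,\qquad \mathrm{OLD}_2=\sum_{(p,q)}w_{pq}d(x_p,x_q)m_{pq},$$
$$\mathrm{NEW}_1=\sum_p\mathrm{new}_p,\qquad \mathrm{NEW}_2=\sum_{(p,q)}w_{pq}\mathrm{new}_{pq},\qquad \mathrm{NEW}=\mathrm{NEW}_1+\mathrm{NEW}_2.$$

**Lemma 2.1.** *A labeling $x$ belongs to an $(f_1,f_2)$-pair if and only if every feasible $z$ satisfies*
$$\mathrm{OLD}_1/f_1+\mathrm{OLD}_2/f_2\le \mathrm{NEW}.\tag{1}$$

**Proof:** Write the relaxation as $\min\{\mathbf c^Tz:\mathbf Az=\mathbf b,\ z\ge0\}$ and view $x$ as a 0/1 vector. Obtain $\mathbf c'$ from $\mathbf c$ by dividing the active label costs by $f_1$ and the active separation costs by $f_2$. Then (1) says that $\mathbf c'^T(z-x)\ge0$.

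If this holds for all $z$, then $x$ is optimal for $\mathbf c'$. An optimal dual solution satisfies $\mathbf A^Ty\le\mathbf c'\le\mathbf c$, with $(\mathbf A^Ty)_j=\mathbf c'_j$ on the active coordinates. This gives the required pair.

Conversely, let $(x,y)$ be a pair. On active coordinates, $(\mathbf A^Ty)_j\ge\mathbf c'_j$ and $z_j\le x_j$. On the others, both inequalities are reversed. Hence $\mathbf c'^T(z-x)\ge y^T\mathbf A(z-x)=0$. □

The next lemma is the standard decomposition argument of [12].

**Lemma 2.2.** *For every feasible $z$ there is a random labeling $X$, called a* rounding *of $z$, such that for all vertices, labels and edges*
$$\Pr[X_p=a]\le\gamma z_p(a),\qquad \mathbb E\,d(X_p,X_q)\le\gamma\sum_{a,b}d(a,b)z_{pq}(a,b).$$

**Proof:** Represent a labeling by its label indicators and its edge distances. If no such $X$ exists, the vector of right-hand sides dominates no convex combination of these vectors. A hyperplane with nonnegative coefficients then separates it strictly from all of them. Used as label costs and edge weights, these coefficients give an instance with gap larger than $\gamma$. □

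### 2.3 Reversals

Consider ordered pairs of distinct labels. The *strength* of a step from one such pair $(a,b)$ to a different one $(a',b')$ is
$$\frac{d(a,b')}{\max\big(d(a,a'),\,d(b,b')\big)}.\tag{2}$$
One may picture two tracks, $a\to a'$ and $b\to b'$. The step is strong if following either track is much cheaper than crossing from the first to the second. The strength of a walk is that of its weakest step.

A *reversal* of $(a,b)$ is a walk from $(a,b)$ to $(b,a)$. We let $\lambda$ be the largest strength of a reversal. We let $\lambda_*$ be the largest $s$ such that, for some $a\neq b$, both $(a,b)$ and $(b,a)$ have reversals of strength at least $s$. Either number is replaced by 1 if it is smaller than 1. Thus $1\le\lambda_*\le\lambda\le\rho$.

## 3 Lower bounds

### 3.1 Constructing the twisted cycle

Let $(a_0,b_0),\dots,(a_\ell,b_\ell)=(b_0,a_0)$ be a reversal of strength $s>1$. By removing repetitions we can always arrange that $\ell<k^2$.

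We also have $\ell\ge3$. A reversal with one step has strength 0. One with two steps would need both $d(a_0,b_1)>d(a_0,a_1)$ and $d(a_1,a_0)>d(b_1,a_0)$.

The *twisted cycle* has vertices $p_0,\dots,p_{\ell-1}$, with $p_\ell=p_0$. At $p_i$ the labels $a_i,b_i$ are *allowed* and cost nothing. All other labels have a sufficiently large finite cost. The edge $p_ip_{i+1}$ has weight $1/\max(d(a_i,a_{i+1}),d(b_i,b_{i+1}))$. Let $z$ put mass $\frac12$ on each of $(a_i,a_{i+1})$ and $(b_i,b_{i+1})$.

**Properties 3.1.**

**(a)** *The solution $z$ is feasible and costs at most $\ell$.*

**(b)** *If $x$ uses allowed labels and $x_{p_0}=a_0$, then some edge has separation cost at least $s$, and its active pair has no mass in $z$.*

**Proof:** (a) Each marginal is uniform on the two allowed labels, and each edge costs at most 1.

(b) We have $x_{p_0}=a_0$ and $x_{p_\ell}=b_\ell$. Hence some edge has the active pair $(a_i,b_{i+1})$. By (2) it costs at least $s$. □

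**Theorem 3.2.**

**(a)** $\gamma\ge\lambda_*/(2k^2)$.

**(b)** *Suppose there is a reversal of strength $s>1$ with $\ell$ steps. If every instance has an $(f_1,f_2)$-pair, then*
$$f_2\cdot\min(f_1,f_2)\ge s/(3\ell).$$
*In particular, $\sigma\ge\frac1k\sqrt{\lambda/3}$.*

**Proof:** (a) We may assume $\lambda_*>1$. Glue the twisted cycles of the two opposite reversals at $p_0$. The fractional cost is at most $2k^2$. Whichever allowed label $p_0$ takes, one of the two cycles costs at least $\lambda_*$.

(b) Let $f=\min(f_1,f_2)$. Add to the twisted cycle a charge of $4\ell f$ for giving $p_0$ the label $b_0$. If $f=f_1$, the charge is a label cost. Otherwise it is the separation cost of an edge to a new vertex whose only allowed label is $a_0$. The solution $z$, extended to the new vertex if there is one, costs at most $\ell+2\ell f\le3\ell f$.

Let $x$ satisfy (1) for this $z$. Then $x$ uses only allowed labels. If $x_{p_0}=b_0$, the charge contributes $2\ell$ to the left side of (1) and nothing to the right side, which is then at most $\ell$. So $x_{p_0}=a_0$. Property 3.1(b) and (1) now give $s/f_2\le3\ell f$. □

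### 3.2 An example with an occlusion label

Take the disparities $1,\dots,5$ and an occlusion label $o$. Consecutive disparities are at distance 1, and so is $o$ from every disparity. All other pairs are at distance $\rho>1$. The walk
$$(3,o)\to(2,5)\to(1,4)\to(o,3)\tag{3}$$
is a reversal of strength $\rho$ with three steps. Instances on a triangle therefore show that $\sigma\ge\sqrt\rho/3$. Theorem 7.1 will show that $\gamma\le36$ for every $\rho$.

## 4 Ordering the labels

Both upper bounds begin by arranging the labels on a line. The next lemma is a quantitative form of the theorem of [11]. Its proof runs quicksort on a tournament, a procedure used for ranking problems in [13].

**Lemma 4.1.** *For $K=\lambda_*$ there is a linear order on $L$ such that*
$$a<b\le c\ \Longrightarrow\ d(a,b)\le K^4d(a,c).\tag{4}$$
*For $K=\lambda$ one can, in addition, prescribe which of two given labels comes first.*

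**Proof:** Regard $(a,b)$ as a Boolean literal whose negation is $(b,a)$. Regard each step of strength greater than $K$ as an implication. By (2), these implications are closed under contraposition. Such a system is satisfiable unless some literal and its negation imply each other [14]. It is therefore satisfiable when $K\ge\lambda_*$.

When $K=\lambda$, we can also force a given literal $(a,b)$ by adding the implication from $(b,a)$ to $(a,b)$. Indeed, a closed walk through this new implication would contain a reversal of strength greater than $\lambda$.

Fix a satisfying assignment, and write $a\to b$ if $(a,b)$ is true. Write $a\Rightarrow b$ if $a\to b$ or $a=b$. We need two rules:
$$a\Rightarrow b\Rightarrow c\quad\text{implies}\quad d(a,b)\le Kd(a,c);\tag{5}$$
$$a\Rightarrow u\Rightarrow v\Rightarrow t\quad\text{implies}\quad d(a,v)\le\max\big(Kd(a,t),\,K^2d(a,u)\big).\tag{6}$$
Rule (5) is trivial if $b\in\{a,c\}$. Otherwise $(a,b)$ is true and $(c,b)$ is false, so the step between them has strength $d(a,b)/d(a,c)\le K$.

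For (6), use (5) if $a\Rightarrow v$. Otherwise $a\to u\to v\to a$, and two uses of (5) give $d(v,a)\le Kd(v,u)\le K^2d(u,a)$.

Now choose a pivot $\pi$. Place the labels with $a\to\pi$ before it and the others after it, and recurse on both sides. To prescribe $a<b$, force $a\to b$ and take $a$ as the first pivot.

Let $a<b<c$, and let $\pi$ be the first pivot that does not put all three on the same side. Then $a\Rightarrow\pi\Rightarrow c$, so $d(a,\pi)\le Kd(a,c)$. If $b=\pi$ we are done.

*Case 1: $\pi\to b$.* A later pivot $\pi'$ satisfies $b\Rightarrow\pi'\Rightarrow c$ and $\pi\to\pi'$. Rule (6) for $a,\pi,\pi',c$ gives $d(a,\pi')\le K^3d(a,c)$. Rule (6) for $a,\pi,b,\pi'$ then gives (4).

*Case 2: $b\to\pi$.* A later pivot $\pi'$ satisfies $a\Rightarrow\pi'\Rightarrow b$ and $\pi'\to\pi$. Rule (5) for $a,\pi',\pi$ gives $d(a,\pi')\le K^2d(a,c)$. Rule (6) for $a,\pi',b,\pi$ then gives (4). □

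## 5 Interval moves

Throughout this section each label has an interval $[\mathrm{lo}(a),\mathrm{hi}(a)]$ with endpoints in $\{1,\dots,k\}$. Two labels *overlap* if their intervals meet. With square brackets denoting indicators, put
$$I_s(a,b)=[\,\mathrm{hi}(b)<s\le \mathrm{lo}(a)\,],\qquad \mathrm{gap}(a,b)=\sum_{s=2}^k\big(I_s(a,b)+I_s(b,a)\big).$$
The gap is 0 for overlapping labels and lies between 1 and $k-1$ otherwise.

### 5.1 Constructing the moves

To prove (1), we let $x$ minimize a surrogate energy, as in non-oblivious local search [15], and compare it with random labelings built from $z$. Expansion moves remove active costs, but they may create distant pairs. We therefore combine them with moves that create non-overlapping pairs only where $z$ pays for them.

Fix $x$ and $z$. For $1\le s\le k$ define
$$A_p(s)=\begin{cases}1&s\le \mathrm{lo}(x_p)\\ z_p\{\mathrm{lo}\ge s\}&\text{otherwise,}\end{cases}\qquad B_p(s)=\begin{cases}1&s\le \mathrm{hi}(x_p)\\ z_p\{\mathrm{hi}\ge s\}&\text{otherwise.}\end{cases}$$
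Also let $S(u,v)=\{a:\mathrm{lo}(a)\le u,\ \mathrm{hi}(a)\ge v\}$.

**RIGHTWARD MOVE.** *Draw $\theta$ uniformly from $(0,1)$, and independently draw a sequence of independent uniform points $(a_j,h_j)\in L\times[0,1]$. All vertices share these choices. Set*
$$u_p=\max\{s:A_p(s)>\theta\},\qquad v_p=\max\{s:B_p(s)>\theta\}.$$
*If $v_p=\mathrm{hi}(x_p)$, let $x'_p=x_p$. Otherwise let $x'_p$ be the first $a_j\in S(u_p,v_p)$ with $h_j<z_p(a_j)$.*

The last step is the correlated sampling of [1]. The *leftward move* is the same move for the reflected intervals.

For an edge, let $t_{pq}$ be the mass of $z_{pq}$ on inactive pairs of distinct labels. Let $\nu_{pq}$ be its mass on inactive non-overlapping pairs.

**Properties 5.1.** *The rightward move is well defined almost surely, and:*

**(a)** *$\Pr[x'_p=a]\le2k\,z_p(a)$ for $a\ne x_p$.*

**(b)** *If $x_p=x_q$, then $\Pr[x'_p\ne x'_q]\le6k\,t_{pq}$.*

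**(c)** *If $I_s(x_p,x_q)=0$, then $\mathbb E\,I_s(x'_p,x'_q)\le\nu_{pq}$.*

*The same holds for the leftward move. Moreover:*

**(d)** *The expected changes of the gap of an edge under the two moves sum to at most $4k\nu_{pq}-m_{pq}[\,x_p,x_q\text{ do not overlap}\,]$.*

**Proof:** Both $u_p$ and $v_p$ are monotone in $\theta$, so $(u_p,v_p)$ takes fewer than $2k$ values. A value $(u,v)$ with $v>\mathrm{hi}(x_p)$ requires $z_p\{\mathrm{lo}>u\}\le\theta<z_p\{\mathrm{hi}\ge v\}$. Hence
$$\Pr[(u_p,v_p)=(u,v)]\le z_p(S(u,v)).\tag{7}$$
In particular, the set being sampled has positive mass almost surely.

(a) Given $(u,v)$, the label $a$ is drawn with probability at most $z_p(a)/z_p(S(u,v))$. Multiply by (7) and sum over $(u,v)$.

(b) The total variation distance between $z_p$ and $z_q$ is at most $t_{pq}$. So $(u_p,v_p)\ne(u_q,v_q)$ has probability at most $2kt_{pq}$. Given a common value $(u,v)$ at which the vertices move, they disagree only if the first point accepted by either is rejected by the other. This has probability at most $2t_{pq}/z_p(S(u,v))$. By (7), these cases contribute at most $4kt_{pq}$.

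(c) We always have $\mathrm{lo}(x'_p)\le u_p$ and $\mathrm{hi}(x'_q)\ge v_q$. Hence
$$\mathbb E\,I_s(x'_p,x'_q)\le\max\big(0,A_p(s)-B_q(s)\big).\tag{8}$$
This is 0 if $s\le \mathrm{hi}(x_q)$. Otherwise $I_s(x_p,x_q)=0$ forces $s>\mathrm{lo}(x_p)$. The right side is then at most $z_{pq}\{I_s=1\}\le\nu_{pq}$.

(d) By (c), the terms of the gap that are 0 at $x$ contribute at most $4(k-1)\nu_{pq}$ over both moves. Suppose that $I_s(x_p,x_q)=1$. By (8), the rightward move lowers this term by at least $z_q\{\mathrm{hi}\ge s\}$ in expectation. By reflection, the leftward move lowers it by at least $z_p\{\mathrm{lo}<s\}$. Every overlapping pair is counted in one of these two masses, so they sum to at least $m_{pq}-\nu_{pq}\ge0$. Terms with $p$ and $q$ exchanged are treated in the same way. □

### 5.2 The resulting factors

**Lemma 5.2.** *Let $\tau,\mu,\omega\ge1$. Suppose that $d\le\tau$ on overlapping pairs and $d\ge\mu$ on the others. Let $x$ minimize*
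$$\omega\sum_pc_{p,x_p}+\sum_{(p,q)}w_{pq}d'(x_p,x_q),\qquad d'(a,b)=[a\ne b]+\mu\,\mathrm{gap}(a,b).$$
*For a feasible $z$, let $O_{cut}$ be the sum of $w_{pq}m_{pq}$ over the edges with distinct active labels. Let $O_{far}$ be the same sum over the edges with non-overlapping active labels. Then*
$$\omega\,\mathrm{OLD}_1+O_{cut}\le\omega\,\mathrm{NEW}_1+3k\mu\,\mathrm{NEW}_2,\tag{9}$$
$$\mu\,O_{far}\le4k\omega\,\mathrm{NEW}_1+16k\,\mathrm{NEW}_2.\tag{10}$$
*Consequently, $\sigma\le3k\mu\tau+16k\rho/\mu$.*

**Proof:** Note that $d'\le k\mu$, $t_{pq}\le \mathrm{new}_{pq}$ and $\mu\nu_{pq}\le \mathrm{new}_{pq}$.

For each label $c$, consider the expansion that gives $c$ to all vertices with $z_p(c)>\theta$, where $\theta$ is uniform in $(0,1)$. Sum the expected changes over $c$. The label costs contribute $\omega(\mathrm{NEW}_1-\mathrm{OLD}_1)$.

The cost of an edge drops to zero when $\theta<z_{pq}(c,c)$. The probabilities that an endpoint changes outside this event sum over $c$ to at most $2t_{pq}$. If $x_p\ne x_q$, then $\sum_cz_{pq}(c,c)=m_{pq}-t_{pq}$. So the summed expected change of $d'$ is at most
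$$-d'(x_p,x_q)(m_{pq}-t_{pq})+2k\mu t_{pq}\le-m_{pq}[x_p\ne x_q]+3k\mu t_{pq}.$$
No move lowers the surrogate energy, and (9) follows.

The same argument for the rightward and leftward moves, using Properties 5.1, gives
$$0\le4k\omega\,\mathrm{NEW}_1+12k\,\mathrm{NEW}_2+4k\,\mathrm{NEW}_2-\mu O_{far}.$$
This is (10).

Finally, $\mathrm{OLD}_2\le\tau O_{cut}+\rho O_{far}$. With $\omega=1$, inequalities (9) and (10) give $\mathrm{OLD}_1+\mathrm{OLD}_2\le(3k\mu\tau+16k\rho/\mu)\mathrm{NEW}$. Lemma 2.1 completes the proof. □

**Theorem 5.3.** *Every semimetric satisfies*
$$\sigma\le19k\,\lambda_*^{4/3}\rho^{2/3}\le48k^4\gamma^{4/3}\rho^{2/3}.$$

**Proof:** Let $\kappa=\lambda_*^4$. If $\rho<\kappa$, the first bound follows from $\sigma\le2\rho$. Otherwise put $\mu=(\rho/\kappa)^{1/3}$, take the order of Lemma 4.1, and set
$$\mathrm{lo}(a)=\text{the rank of }a,\qquad \mathrm{hi}(a)=\max\{\mathrm{lo}(c):d(a,c)\le\mu\}.\tag{11}$$
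Labels at distance at most $\mu$ overlap. If $a<b$ overlap, then $b\le c$ for some $c$ with $d(a,c)\le\mu$, and (4) gives $d(a,b)\le\kappa\mu$. Lemma 5.2 with $\tau=\kappa\mu$ yields the first bound. The second follows from Theorem 3.2(a). □

## 6 Voting moves: removing the dependence on the aspect ratio

### 6.1 Overview

We now bound $\sigma$ in terms of $\gamma$, $\lambda$ and $k$ alone. A rounding of $z$ has two defects as a move from $x$. It may never choose a label of small mass, and it may damage an edge that $z$ hardly changes.

The first defect is repaired by rounding the law of the minimum of many samples from $z$. The second is repaired by a vote among independent roundings. Both repairs use the orders of Lemma 4.1. The vote is a near-unanimity operation, a notion linked to constant-factor approximation in [16].

The constants are
$$J=4^{k(k-1)},\qquad M=4k^2J\gamma,\qquad P=(2M^2)^{k^2+2},\qquad \varepsilon=\frac1{10P^2},\qquad \Psi=k^3.$$

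### 6.2 Constructing the moves

**Levels.** Let $Z_0=\max(\lambda^4,4\varepsilon^{-\Psi})$. There are at most $k^4$ ratios between positive values of $d$. So for some $Z=Z_0^{2^j}$ with $0\le j\le k^4$, none of them lies in $(Z,Z^2]$. Being within a factor $Z$ of each other is then an equivalence relation on the positive values.

Number its classes $1,2,\dots$ in increasing order. Let $\mathrm{lev}(a,b)$ be the class of $d(a,b)$, with $\mathrm{lev}(a,a)=0$. All levels are smaller than $k^2$. Let $D_i$ be the least value on level $i$, and put $D(a,b)=D_{\mathrm{lev}(a,b)}$. Then
$$D\le d\le ZD,\qquad D_{i+1}>Z^2D_i.$$

**Orders.** For each ordered pair $a\neq b$, take an order from Lemma 4.1 with $K=\lambda$ and $a<b$. Call this family of $k(k-1)$ orders $\mathcal O$. Since $\lambda^4\le Z$, each of them satisfies
$$a\le b\le c\ \Longrightarrow\ \mathrm{lev}(a,b)\le \mathrm{lev}(a,c).\tag{12}$$
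It follows that minima do not raise levels:
$$\mathrm{lev}\big(\min\nolimits_ja_j,\min\nolimits_jb_j\big)\le\max\nolimits_j\mathrm{lev}(a_j,b_j).\tag{13}$$
Indeed, if $a_1$ is the least of all these labels, apply (12) to $a_1\le\min_jb_j\le b_1$.

Let $\psi(a,b)$ be the sum, over the orders in $\mathcal O$, of the rank of $\min(a,b)$. It is an integer with $0<\psi<\Psi$.

**The vote.** Take a complete binary tree with one layer of gates for each order in $\mathcal O$. Each gate returns the minimum of its two inputs in the order of its layer. If all inputs of the tree but one equal $a$, the output is $a$, because the dissenting label loses in some layer.

Let $g$ be obtained by feeding each input of this tree from a separate copy of the tree. It has $J$ inputs and returns one of them. It returns $a$ whenever all but at most two inputs equal $a$. By (13), it does not raise levels.

**VOTING MOVE.** *Fix $x$, $z$, an order in $\mathcal O$, and $n\in\{1,2,4,\dots\}$. Let $\zeta_p$ be the law of the minimum of $x_p$ and $n$ independent samples from $z_p$. Define $\zeta_{pq}$ in the same way from $(x_p,x_q)$ and $z_{pq}$, taking minima coordinatewise. Take $J$ independent roundings $X^1,\dots,X^J$ of the feasible solution $\zeta$, and set $Y_p=g(X^1_p,\dots,X^J_p)$.*

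The moves are combined with weights $1/n$. For a function $F$ of the resulting labeling, put
$$R[F]=\sum_{\text{orders in }\mathcal O}\ \sum_{n=1,2,4,\dots}\frac1n\,\mathbb E\,F(Y).$$
Write $Y_{pq}=(Y_p,Y_q)$. On an edge whose active pair has level $i\ge1$, call a pair *good* if it has level less than $i$, or has level $i$ and a larger $\psi$ than the active pair.

**Properties 6.1.** *For every vertex $p$, and every edge with $i=\mathrm{lev}(x_p,x_q)$:*

**(a)** *$R[Y_p=a]\le P\,z_p(a)$ for $a\ne x_p$.*

**(b)** $R[Y_p\ne x_p]\ge m_p/P$.

**(c)** $R\big[D(Y_{pq})\,[\mathrm{lev}(Y_{pq})>i]\big]\le PZ(\mathrm{new}_{pq}+m_{pq}D_i)$.

**(d)** *If $i\ge1$, then $R[Y_{pq}\text{ is good}]\ge m_{pq}/P-\mathrm{new}_{pq}/D_i$.*

**Proof:** All sums over $n$ run over powers of two. For a fixed order, let $\delta_p(n)=1-\max_a\zeta_p(a)$. We first show that
$$\delta_p(n)\le nm_p,\qquad\sum_n\delta_p(n)\le4k.\tag{14}$$
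The first bound holds because $\zeta_p(x_p)\ge1-nm_p$.

For the second, let $F_a=z_p\{b:b<a\}$ for each $a\le x_p$. The minimum is at least $a$ with probability $(1-F_a)^n$. These events determine the minimum. Each of them differs from its likelier outcome with probability at most $\min(nF_a,1/(nF_a))$, read as 0 if $F_a=0$. This quantity sums over $n$ to at most 4, which proves (14).

(a) Fix an order, and for each $n$ fix a most likely label of $\zeta_p$. We have $\zeta_p(a)\le nz_p(a)$. So the values of $n$ for which that label is $a$ satisfy $1/k\le nz_p(a)$, and their weights sum to at most $2kz_p(a)$.

For any other $n$, the event $Y_p=a$ requires one rounding to choose $a$ and another to miss the most likely label. This has probability at most $J^2\cdot\gamma nz_p(a)\cdot\gamma\delta_p(n)$. By (14), the total over all orders is at most $k^2(2k+4kJ^2\gamma^2)z_p(a)\le Pz_p(a)$.

(b) Assume $m_p>0$. Choose $a\ne x_p$ with $z_p(a)\ge m_p/k$, an order with $a<x_p$, and $n\in[Mk/m_p,2Mk/m_p)$. Then $\zeta_p(x_p)\le e^{-M}\le1/M$. With probability at least $1-J\gamma/M\ge\frac12$, no rounding chooses $x_p$. This move alone contributes at least $m_p/(4Mk)\ge m_p/P$.

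(c) Fix an order. For each $n$, let $\pi$ be a most likely pair of $\zeta_{pq}$ and let $\delta=\delta_p(n)+\delta_q(n)$. Then $\zeta_{pq}(\pi)\ge\max(1/k^2,1-\delta)$. A rounding misses $\pi$ with probability at most $2\gamma\delta$.

First consider the outcomes with $i<\mathrm{lev}(Y_{pq})\le \mathrm{lev}(\pi)$. If $\pi$ has level $j>i$, then by (13) it arises only when some sample has level at least $j$. Thus $1/k^2\le n\cdot \mathrm{new}_{pq}/D_j$. The sum of $D_j/n$ over such $n$ is at most $2k^2\mathrm{new}_{pq}$. Summing over $j$, these outcomes contribute at most $2k^4\mathrm{new}_{pq}$.

In the remaining outcomes $Y_{pq}\ne\pi$, so at least three roundings miss $\pi$. Some rounding $X^t$ also has level at least that of $Y_{pq}$, which gives $D(Y_{pq})\le d(X^t_p,X^t_q)$. By (13) and Lemma 2.2, for each fixed $t$,
$$\mathbb E\,d(X^t_p,X^t_q)\le\gamma Z(D_i+n\cdot \mathrm{new}_{pq}).$$
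Sum over the choice of $t$ and of two other roundings that miss $\pi$. By independence, these outcomes contribute at most
$$\sum_n\frac1n\,J^3\gamma Z(D_i+n\cdot \mathrm{new}_{pq})(2\gamma\delta)^2.$$
By (14), $\sum_n\delta^2/n\le16km_{pq}$ and $\sum_n\delta^2\le16k$. Summing over the orders proves (c), since $k^2(2k^4+64kJ^3\gamma^3)\le P$.

(d) Write $m=m_{pq}$ and $(a,b)=(x_p,x_q)$. We may assume $\mathrm{new}_{pq}<mD_i/P$, since the claim is trivial otherwise.

For a given $n$, call an inactive pair *heavy* if its mass in $z_{pq}$ is at least $M/n$, and *light* if its mass is at most $1/(Mn)$. Some pair is heavy as soon as $n\ge Mk^2/m$. Each pair is neither heavy nor light for at most $2\log_2M+1$ powers of two. So there is an
$$n\le\frac{2Mk^2}{m}(2M^2)^{k^2}\le\frac P{2m}$$
for which every inactive pair is heavy or light and the set $Q$ of heavy pairs is nonempty. Every pair in $Q$ has level less than $i$, as otherwise $\mathrm{new}_{pq}\ge D_iM/n\ge mD_i/P$.

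For an order $<$, let $\pi^<$ be the coordinatewise minimum of $(a,b)$ and the pairs in $Q$. With probability at least $1-k^2/M$, the samples include every heavy pair and no light pair. So $\zeta_{pq}(\pi^<)\ge1-k^2/M$. All $J$ roundings therefore equal $\pi^<$ on this edge with probability at least $1-2J\gamma k^2/M=\frac12$. It suffices to find an order for which $\pi^<$ is good, because that move contributes at least $1/(2n)\ge m/P$.

By (13), every $\pi^<$ has level at most $i$. We may suppose that all of them have level exactly $i$.

We claim that, in every order of $\mathcal O$, each label occurring in $Q$ is at least $\min(a,b)$. Otherwise let $u<\min(a,b)$ be the least such label, say with $(u,v)\in Q$. Then $\pi^<=(u,v')$ with $u\le v'\le v$. By (12), its level is at most $\mathrm{lev}(u,v)<i$, a contradiction.

Pairs in $Q$ are inactive, so by symmetry we may assume that one of them has first coordinate $a'\ne a$. Take an order with $a'<a$. The first coordinate $a''$ of $\pi^<$ then differs from $a$ and occurs in $Q$. Its second coordinate is $b$, for otherwise $\pi^<$ would be the minimum of $Q$ alone and would have level less than $i$.

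By the claim, $\min(a'',b)\ge\min(a,b)$ in every order of $\mathcal O$. The inequality is strict in an order with $a<b$. Hence $\psi(a'',b)>\psi(a,b)$, and $\pi^<$ is good. □

### 6.3 The resulting factor

The surrogate distance discounts each level heavily against the level below it. Within a level, it rewards a larger value of $\psi$.

**Theorem 6.2.** *For every $k$ there is an $e_k$ such that every semimetric on $k$ labels satisfies $\sigma\le(2\gamma\lambda)^{e_k}$.*

**Proof:** Let $\eta=\varepsilon^\Psi/Z$, so that $\eta Z^2\ge4$. For a pair of level $i$ define
$$d'(a,b)=\eta^iD_i\big(2-\varepsilon^{\Psi-\psi(a,b)}\big).$$
Let $x$ minimize the energy with $d'$ in place of $d$, and let $z$ be feasible.

Consider an edge whose active pair has level $i$, and let $\Delta=d'(Y_{pq})-d'(x_p,x_q)$. Suppose first that $i\ge1$. Put $T=\eta^iD_i$ and $\beta=\varepsilon^{\Psi-\psi(x_p,x_q)}$, so that $\varepsilon^\Psi\le\beta\le\varepsilon$. The active pair has $d'=T(2-\beta)$. Since $\eta Z^2\ge4$, every pair of lower level has $d'\le T/2$. There are three kinds of change.

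- If $Y_{pq}$ is good, then $\Delta\le-T/2$ or $\Delta\le-T\beta(1/\varepsilon-1)$. In both cases $\Delta\le-T\beta/(2\varepsilon)$.
- For any other change to a pair of level at most $i$, we have $\Delta\le T\beta$. By Property 6.1(a), these changes have total weight at most $2Pm_{pq}$.
- If $Y_{pq}$ has level greater than $i$, then $\Delta\le2\eta^{i+1}D(Y_{pq})$.

Properties 6.1(c) and (d) now give
$$R[\Delta]\le2PT\beta m_{pq}+2P\eta^i\varepsilon^\Psi(\mathrm{new}_{pq}+m_{pq}D_i)-\frac{T\beta}{2\varepsilon}\Big(\frac{m_{pq}}P-\frac{\mathrm{new}_{pq}}{D_i}\Big).$$
Since $1/(2\varepsilon P)=5P$, the right side is at most $3P\,\mathrm{new}_{pq}-PT\beta m_{pq}$. Also $T\beta\ge\eta^{i+1}ZD_i\ge\eta^{k^2}d(x_p,x_q)$. Therefore
$$R[\Delta]\le3P\,\mathrm{new}_{pq}-\eta^{k^2}d(x_p,x_q)m_{pq}.\tag{15}$$
If $i=0$, only the third kind of change affects the cost, and (15) follows from Property 6.1(c).

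By Properties 6.1(a) and (b), the label cost at $p$ contributes at most $P\,\mathrm{new}_p-c_{p,x_p}m_p/P$. We have $\eta\le1/P$, and no move lowers the surrogate energy. Hence
$$0\le3P\cdot \mathrm{NEW}-\eta^{k^2}(\mathrm{OLD}_1+\mathrm{OLD}_2).$$
By Lemma 2.1, $\sigma\le3P(Z\varepsilon^{-\Psi})^{k^2}$. Each of $P$, $1/\varepsilon$ and $Z$ is at most a power of $2\gamma\lambda$ whose exponent depends only on $k$. □

## 7 The schema compared with the integrality gap

Let $H$ be a graph on $L$ with at least one edge and one non-edge. Let $d$ equal 1 on its edges and $\rho>1$ on its non-edges. A step from $(a,b)$ to $(a',b')$ has strength $\rho$ if each label stays put or moves along an edge, and $ab'$ is a non-edge. Every other step has strength at most 1. Call $H$ *reversible* if it has a reversal made of steps of the first kind. This does not depend on $\rho$.

**Theorem 7.1.** *Exactly one of the following holds.*

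**(a)** *$H$ is an interval graph and is not reversible. Then $\gamma\le6k$ and $\sigma\le(12k)^{e_k}$.*

**(b)** *$H$ is a reversible interval graph. Then $\gamma\le6k$ and*
$$\tfrac1k\sqrt{\rho/3}\le\sigma\le19k\sqrt\rho.$$
*Moreover, for every $1\le\xi\le\sqrt\rho$, every instance has a $(6k\xi,\,38k\rho/\xi)$-pair.*

**(c)** *$H$ is not an interval graph. Then $\rho/(2k^2)\le\gamma\le\sigma\le2\rho$.*

**Proof:** If $\lambda_*=1$, then Lemma 4.1 and the intervals (11) with $\mu=1$ represent $H$ as an interval graph. So in case (c) we have $\lambda_*=\rho$, and Theorem 3.2(a) applies.

Now let $H$ be an interval graph, represented with endpoints in $\{1,\dots,k\}$. To round a solution $z$, add a dummy label with interval $[0,0]$ and no mass. Give it to every vertex and make the rightward move. Every vertex receives a real label, and the proofs of Properties 5.1(a)–(c) are unchanged. The expected label costs are at most $2k$ times the fractional ones. The expected distance on an edge is at most
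$$6kt_{pq}+(\rho-1)\,2k\nu_{pq}\le6k\sum_{a,b}d(a,b)z_{pq}(a,b).$$
Thus $\gamma\le6k$.

In case (a) we have $\lambda=1$, and Theorem 6.2 applies.

In case (b) we have $\lambda=\rho$. The bounds on $\sigma$ follow from Theorem 3.2(b) and from Lemma 5.2 with $\tau=1$ and $\mu=\sqrt\rho$. For the last claim take $\omega=\sqrt\rho/\xi$ in that lemma. Inequalities (9) and (10) give
$$\mathrm{OLD}_1\le3k\xi\,\mathrm{NEW},\qquad \mathrm{OLD}_2\le O_{cut}+\rho O_{far}\le19k(\rho/\xi)\,\mathrm{NEW}.$$
These imply (1) for the stated factors. □

All three cases occur. A path belongs to case (a), because a step of strength $\rho$ preserves the order of the two labels along the path. Adding an occlusion label to the five-vertex path keeps it an interval graph and creates the reversal (3), giving case (b). The 4-cycle belongs to case (c).

In case (b), Theorems 3.2 and 7.1 describe the whole trade-off between the two factors, up to constants depending on $k$. The attainable region is $f_2\gtrsim\sqrt\rho$ and $f_1f_2\gtrsim\rho$. The guarantee $(1,2\rho)$ of algorithm PD1 in [3] lies at one end of its boundary.

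The algorithms of [3] also impose $y_{qp,a}=-y_{pq,a}$ for every label, although slackness requires this only when $a$ is active at both endpoints. The lower bounds hold with or without this convention. The upper bounds need it to be dropped. If $d(a,b)=d(b,c)=1$ and $d(a,c)=\rho$, the convention gives $y_{pq,a}+y_{qp,c}\le2w_{pq}$. An edge whose endpoints must take $a$ and $c$ then forces $f_2\ge\rho/2$.

The equality $\sigma=\gamma$ fails even for the Potts metric on three labels. To bound $\gamma$, place the labels at $0,1,2$ in random order. Each distance becomes at least 1 and has expectation $4/3$. Rounding all vertices at a common random quantile preserves the marginals and gives an optimal coupling for distances on a line. Hence $\gamma\le4/3$.

To bound $\sigma$, take the triangle whose vertices allow $\{a,b\}$, $\{b,c\}$ and $\{c,a\}$. On each edge, let $z$ put mass $\frac12$ on the common label and mass $\frac12$ on the pair of the two other labels. The labeling $(b,b,c)$ and its five symmetric images have $\mathrm{OLD}_2=\frac32$ and $\mathrm{NEW}=1$. The two remaining allowed labelings have $\mathrm{OLD}_2=3$ and $\mathrm{NEW}=\frac32$. By Lemma 2.1, $\sigma\ge3/2$.

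Two questions remain open. For fixed $k\ge 6$ and bounded $\gamma$, the worst exponent of $\rho$ over all semimetrics lies between $1/2$ and $2/3$, and we have determined it only for two-valued distances. We also do not know whether $\gamma$ can be omitted from Theorem 6.2, as it can for those distances.
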